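# Nonlinear Panel Models with Individual and Time Effects under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper removes the sampling assumption from the large-$N$, large-$T$ theory of nonlinear panel models with individual and time effects. The regressors may respond in any way to the history of the whole panel. Mixing over time, independence across units and concavity of the likelihood are not imposed. A sequentially corrected estimator is $\sqrt{NT}$-consistent, with valid confidence sets, whenever the realized regressors vary within time windows of length $o(T)$. In stationary ergodic designs it is asymptotically normal and centered, with the variance found by Fernández-Val and Weidner. Their theorem on the fixed effects estimator is also extended from mixing exponents above $4$ to exponents above $1/2$. Below $1/2$, their rank condition does not permit $\sqrt{NT}$-consistent estimation by any method.

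## 1 Introduction

The main theorem of Fernández-Val and Weidner (2016, Theorem 4.1; henceforth FW) describes the fixed effects estimator in a nonlinear panel with individual and time effects. If $N/T\to\kappa^2$ and the log-likelihood is concave, then
$$\sqrt{NT}(\widehat\beta-\beta^0)\to_d \overline W_\infty^{-1}\,\mathcal N(\kappa\overline B_\infty+\kappa^{-1}\overline D_\infty,\ \overline W_\infty).\tag{1.1}$$
Their corrections remove the two bias terms. The theorem assumes independent units, $8+\nu$ moments, and strong mixing over time at rate $j^{-\mu}$ with $\mu>4(8+\nu)/\nu$.

Independence and mixing restrict the regressors, which are the part of the model that one would like to leave unspecified. They can fail when a regressor records accumulated experience, when it contains the past outcomes of other units, or when a policy is assigned using the whole history of the panel. Section 3.1 shows that (1.1) can then be wrong in its rate or in its variance. This paper has three results.

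1. **Inference without a sampling assumption** (Theorem 4.1). A new estimator is $\sqrt{NT}$-consistent and gives valid confidence sets under every feedback rule. Apart from conditions on the known likelihood and bounded effects, it needs only a rank condition on the realized regressors within windows of length $o(T)$. In stationary ergodic designs its limit is $\mathcal N(0,W^{-1})$, where $W$ is FW's information matrix. Concavity is not needed. For logit, probit and Poisson models, $N$ and $T$ may grow at any polynomial rates relative to each other.

2. **The FW theorem under slow mixing** (Theorem 4.3). With independent units and $q\ge8$ moments, (1.1) holds for $\mu>q/(2q-6)$. This result contains FW's theorem. For logit, probit and Poisson models with bounded regressors and effects, the condition becomes $\mu>1/2$.

3. **A matching impossibility result** (Theorem 4.4). For $\mu<1/2$, no estimator is uniformly $\sqrt{NT}$-consistent under FW's rank condition. Hence the exponent $1/2$ is sharp, and the windows in the first result cannot be replaced by the whole sample period.

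**Literature review.** FW's analysis has been extended to interactive effects by Chen, Fernández-Val and Weidner (2021), to heterogeneous slopes by Leng, Mao and Sun (2023), to unbalanced panels by Czarnowske and Stammann (2026), and to quantile regression by Chiang, Galvao, Wei and Wu (2026). Higgins (2026) develops jackknife inference from a given expansion. Pakel (2019) allows restricted cross-sectional dependence in models with individual effects. Bonhomme, Jochmans and Weidner (2024) obtain corrections of any order from preliminary estimates that are independent of the estimation sample. I know of no result for nonlinear two-way models that leaves the dependence of the regressors unrestricted.

Unrestricted feedback has mainly been studied for fixed $T$, where identification can fail; see Chamberlain (2022) and Bonhomme, Dano and Graham (2023, 2025). Kuersteiner and Prucha (2020) and Mikusheva and Sølvsten (2025) treat linear models.

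The estimator draws on several existing ideas. Removing effects with future observations goes back to Arellano and Bover (1995). The filtered regressor used here is a weighted two-way version of the IVX instrument of Phillips and Magdalinos (2009), and is related to the online decorrelation of Deshpande, Mackey, Syrgkanis and Taddy (2018). Estimating Taylor terms by products of separate estimates follows Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). The new step is to arrange these products in the panel so that the corrected score is a martingale up to a negligible drift, whatever the feedback.

**Outline of the paper.** Section 2 sets out the model. Section 3 shows how the fixed effects estimator fails and defines the correction. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model and Estimators

### 2.1 Model

Let $(\mathcal F_t)$ be a filtration. The individual effects $\alpha_i^0$ are $\mathcal F_0$-measurable. The regressors $X_{it}\in\mathcal X$ and the time effect $\gamma_t^0$ are $\mathcal F_{t-1}$-measurable. The outcomes $Y_{it}$ are $\mathcal F_t$-measurable and satisfy
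$$Y_{it}\mid\mathcal F_{t-1}\sim f(\cdot\mid X_{it},\beta^0,\pi^0_{it})\quad\text{independently over }i,\qquad \pi_{it}^0=\alpha_i^0+\gamma_t^0.\tag{2.1}$$
The density $f$ is known, and $\beta^0\in\mathbb R^d$ is nonrandom.

The mechanism that generates regressors and effects is called the *feedback rule*. It is unknown and may change with $N$ and $T$. FW's model is the case of nonrandom effects and independent, mixing units. Here their model assumption is read with the unit's past outcomes in the conditioning set, as their martingale arguments require.

**Example 1** (Binary response). Let $P(Y_{it}=1\mid\mathcal F_{t-1})=F(X_{it}'\beta^0+\pi^0_{it})$. The regressors may include the unit's past participation rate and the lagged choices of its neighbors. The network may itself respond to past choices.

**Example 2** (Poisson counts). Let $Y_{it}$ have conditional mean $\exp(X_{it}'\beta^0+\pi_{it}^0)$. A regressor may be a subsidy allocated by ranking firms on their past patents. The time effect may respond to past aggregate innovation.

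### 2.2 Fixed effects estimator and realized information

Write $\theta=(\beta,\pi)$ and $\ell_{it}(\theta)=\log f(Y_{it}\mid X_{it},\theta)$. The argument is omitted at $\theta^0_{it}=(\beta^0,\pi_{it}^0)$. Let "avg" denote the average over the panel. The fixed effects estimator $\widehat\beta$ maximizes $\operatorname{avg}\ell_{it}(\beta,\alpha_i+\gamma_t)$ jointly with the effects.

Let $h(x,\theta)$ be the Fisher information of $f(\cdot\mid x,\theta)$, and put
$$h_{it}=h(X_{it},\theta_{it}^0),\qquad \omega_{it}=h_{it}^{\pi\pi},\qquad \chi_{it}=h_{it}^{\beta\pi}/\omega_{it}.$$
For $\Xi\in\mathbb R^d$, the conditional variance of $\partial_\beta\ell_{it}-\Xi\,\partial_\pi\ell_{it}$ is
$$Q_{it}(\Xi)=(I,-\Xi)h_{it}(I,-\Xi)'=Q_{it}(\chi_{it})+\omega_{it}(\chi_{it}-\Xi)(\chi_{it}-\Xi)'.$$
The *information within windows of length $l$* is
$$W_l=\min_{a,g}\ \operatorname{avg}Q_{it}\big(a_{i,\lceil t/l\rceil}+g_t\big).\tag{2.2}$$
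Weighted least squares attains this minimum in the matrix order.

In single-index models $\chi_{it}=X_{it}$. There $W_l$ is the weighted residual variance of $X_{it}$ after regression on period dummies and unit-by-window dummies. The matrix $W_T\ge W_l$ is the realized counterpart of $\overline W_\infty$.

## 3 Incidental parameter problem and a sequential correction

### 3.1 Illustrative examples

Take $Y_{it}=X_{it}\beta^0+\pi_{it}^0+\varepsilon_{it}$ with independent standard normal errors, and let $N/T\to\kappa^2$. A dot in a subscript denotes an average over that index. In both designs below,
$$(1+o_P(1))(\widehat\beta-\beta^0)=\operatorname{avg}X_{it}\varepsilon_{it}-\operatorname{avg}X_{i\cdot}\varepsilon_{i\cdot}+o_P(1/T).$$

*Long memory.* Let $X_{it}=\operatorname{sign}(\sum_{j\ge1}j^{-\vartheta}\varepsilon_{i,t-j})$ with $1/2<\vartheta<1$. Then $E[X_{i,t+j}\varepsilon_{it}]$ is proportional to $j^{-\vartheta}$. The second average has mean of order $T^{-\vartheta}$ and standard deviation $O(1/T)$, so $\widehat\beta$ is not $\sqrt{NT}$-consistent. The half-panel jackknife only multiplies the leading bias by $2-2^\vartheta$.

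*Dependent units.* Let $X_{it}=S_t\operatorname{sign}(\sum_{0\le\tau<t}\varepsilon_{i\tau})$, where the $S_t$ are independent random signs. For each unit, $(X_{it},\varepsilon_{it})$ is i.i.d. over time. Yet $\sqrt{NT}$ times the second average equals a positive multiple of $\kappa T^{-1}\sum_tS_t\sqrt t$, plus $o_P(1)$. The limiting variance is therefore $1+c\kappa^2$ with $c>0$, whereas (1.1) predicts $1$.

In both designs $W_l\to_P1$ as $l\to\infty$. Theorem 4.1 will give the limit $\mathcal N(0,1)$ for the corrected estimator.

### 3.2 The correction

Let $n=\min(N,T)$. Choose an integer $s\ge3$ and a sequence $\lambda\to\infty$ with $\lambda\le\log n$. Put
$$r=s-1,\qquad K=r+r^2+\dots+r^r,\qquad m=\lfloor T/\lambda\rfloor.$$

Split the periods, in order, into groups $\mathcal T_*,\mathcal T_0,\mathcal T_1,\dots,\mathcal T_K$. All groups except $\mathcal T_0$ have length $m$. Split the units in the same way into $\mathcal N_*,\mathcal N_0,\dots,\mathcal N_K$, where all groups except $\mathcal N_0$ have size $\lfloor N/\lambda\rfloor$. Define nested rectangles and their layers by
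$$\mathcal R_k=(\mathcal N_0\cup\dots\cup\mathcal N_k)\times(\mathcal T_0\cup\dots\cup\mathcal T_k),\qquad \mathcal L_0=\mathcal R_0,\qquad \mathcal L_k=\mathcal R_k\setminus\mathcal R_{k-1}.$$
The main block $\mathcal L_0$ contains all but a fraction $O(1/\lambda)$ of the panel. Let $\mathcal B$ be the parameter set for $\beta$, and let $A$ be a bound on the effects.

**Step 1: preliminary estimates.** Compute $\widehat\beta$ over $\beta\in\mathcal B$ and effects in $[-A,A]$. Following Le Cam, round it to a grid of mesh $n^{-1/2}\log n$. Call the result $\dot\beta$, and hold $\beta$ at this value in the next three maximizations.

- Maximize the likelihood on $\mathcal N_*\times\mathcal T_*$ over effects in $[-A,A]$.
- For each $i\notin\mathcal N_*$, maximize its likelihood on $\mathcal T_*$ over $\alpha_i\in[-3A,3A]$, given those time effects.
- For each $t\notin\mathcal T_*$, maximize its likelihood on $\mathcal N_*$ over $\gamma_t\in[-3A,3A]$, given those individual effects.

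Write $\dot\pi_{it}=\dot\alpha_i+\dot\gamma_t$. A dot above any other quantity means that it is computed at $\dot\theta_{it}=(\dot\beta,\dot\pi_{it})$ in place of $\theta_{it}^0$.

**Step 2: recursive partialling out.** On $\mathcal L_0$, start from $a_{it}=0$ in the first period and set
$$g_t=\frac{\sum_{i\in\mathcal N_0}\omega_{it}(\chi_{it}-a_{it})}{\sum_{i\in\mathcal N_0}\omega_{it}},\quad \Xi_{it}=a_{it}+g_t,\quad \xi_{it}=\omega_{it}(\chi_{it}-\Xi_{it}),\quad a_{i,t+1}=a_{it}+\frac{\xi_{it}}m.\tag{3.1}$$
Define
$$\psi_{it}=\partial_\beta\ell_{it}-\Xi_{it}\partial_\pi\ell_{it},\qquad V=\frac1{NT}\sum_{\mathcal L_0}Q_{it}(\Xi_{it}),\qquad J=\frac1{NT}\sum_{\mathcal L_0}\big(h^{\beta\beta}_{it}-\Xi_{it}h^{\pi\beta}_{it}\big).$$
The estimator uses the dotted versions of these quantities.

**Step 3: correction from later observations.** For an array $z$ on $\mathcal L_k$, $k\ge1$, and for $(i,t)\in\mathcal R_{k-1}$, let
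$$(\mathsf D_kz)_{it}=\bar z_{i,\mathcal T_k}+\bar z_{\mathcal N_k,t}-\bar z_{\mathcal N_k,\mathcal T_k},$$
where bars denote averages over the indicated sets. This difference in differences reproduces every additive array.

For a cell $p=(i,t)\in\mathcal L_k$, let $u_p=\dot\psi_p$ if $k=0$, and $u_p=\partial_\pi\ell_p(\dot\theta_p)/\dot\omega_p$ if $k\ge1$. Regard $u_p$ as a function of the outcome. For $0\le j\le r$, put
$$b_{pj}(\beta)=\frac1{j!}\int u_p(y)\,\partial_\pi^jf(y\mid X_p,\beta,\dot\pi_p)\,dy-1\{j=1,\ k\ge1\}.$$
Set $\widehat\delta^{(k)}=0$ for $k>K$. For $k=K,K-1,\dots,0$, compute
$$z_p=u_p(Y_p)-\sum_{j=0}^rb_{pj}(\beta)\prod_{v=1}^j\widehat\delta^{(rk+v)}_p\quad(p\in\mathcal L_k),\qquad \widehat\delta^{(k)}=\mathsf D_kz\quad(k\ge1).\tag{3.2}$$
The corrected score is $G(\beta)=(NT)^{-1}\sum_{\mathcal L_0}z_p$. The estimator $\widetilde\beta$ is the limit of the iteration $\beta\mapsto\beta+\dot J^{-1}G(\beta)$ started at $\dot\beta$. If the limit does not exist, set $\widetilde\beta=\dot\beta$.

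The idea is as follows. Step 2 uses no future information, but it keeps the score almost orthogonal to the effects along every path of the regressors. In Step 3, each $\widehat\delta^{(k)}$ estimates the preliminary error $\pi^0-\dot\pi$. The layers form a tree of depth $r$, in which layer $k$ has children $rk+1,\dots,rk+r$. The Taylor terms at a cell are estimated only from cells that come after it, so its regressors cannot have reacted to the noise in those estimates.

## 4 Asymptotic Theory

### 4.1 Corrected estimator under arbitrary feedback

Throughout, $c$ and $C$ are positive constants, "wpa1" means with probability approaching one, and $\bar n=\max(N,T)$.

**Assumption 4.1** (Likelihood and panel dimensions). Let $q\ge2s$ and $\Theta=\mathcal B\times[-7A,7A]$.

1. *Asymptotics:* $n\to\infty$, and $\bar n^{1+2s/q}\le n^{s-1-\eta}$ for some $\eta>0$.
2. *Parameters:* $\beta^0$ is interior to the compact convex set $\mathcal B$, and $|\alpha_i^0|,|\gamma_t^0|\le A$.
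3. *Smoothness and moments:* $\log f(y\mid x,\theta)$ is $s$ times continuously differentiable on $\Theta$. Its derivatives of orders $1,\dots,s$ are bounded by some $M(y,x)\ge1$, with $\int M^qf(y\mid x,\theta)\,dy\le C$ on $\mathcal X\times\Theta$.
4. *Information:* for all $x\in\mathcal X$ and $\theta,\theta_1\in\Theta$, we have $h^{\pi\pi}(x,\theta)\ge c$ and
$$\int\Big(\sqrt{f(y\mid x,\theta_1)}-\sqrt{f(y\mid x,\theta)}\Big)^2dy\ge c\,(\theta_1-\theta)'h(x,\theta)(\theta_1-\theta).$$

**Remark 1** (Assumption 4.1). Parts 3 and 4 concern only the known family $f$. For bounded $\mathcal X$, they hold for all $s$ and $q$ in logit, probit, Poisson and normal linear models. They also hold in nonconcave models such as binary response with a Cauchy link. In each case, part 4 follows by compactness, because the index is identified and has positive information.

With four derivatives and eight moments, part 1 allows $\bar n\le n^{3/2-\eta}$. With all moments it allows $\bar n\le n^{s-1-\eta}$.

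**Theorem 4.1** (Inference under arbitrary feedback). *Let (2.1) and Assumption 4.1 hold. Suppose that $W_l\ge cI$ wpa1 for some nonrandom $l=o(T/\lambda)$. Then the following statements hold along every sequence of feedback rules.*

*(i) Representation. We have $\widetilde\beta-\beta^0=O_P((NT)^{-1/2})$, $\dot J-J=o_P(1)$, $\dot V-V=o_P(1)$, and*
$$\widehat U:=\sqrt{NT}\,\dot J(\widetilde\beta-\beta^0)=U+o_P(1),\qquad U=(NT)^{-1/2}\sum_{\mathcal L_0}\psi_{it}.$$
*Here $U$ is a sum of martingale differences whose conditional variances add up to $V$.*

*(ii) Precision. $W_l-o_P(1)I\le J'V^{-1}J\le W_T+o_P(1)I$.*

*(iii) Confidence sets. For fixed $v>0$ and $\tau\in(0,1)$,*
$$\limsup P\Big\{\widehat U'(\dot V+vI)^{-1}\widehat U\ge\log\det(I+\dot V/v)+2\log(1/\tau)\Big\}\le\tau.$$

*(iv) Normality. If $V$ differs from a nonrandom sequence by $o_P(1)$, then $\dot V^{-1/2}\widehat U\to_d\mathcal N(0,I)$. This condition holds whenever the paths $(X_{it},\pi^0_{it})_{t\le T}$ are independent across units, whatever their dependence over time.*

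*(v) Full information. If $W_l$ and $W_T$ converge in probability to the same nonrandom matrix $W$, then $\sqrt{NT}(\widetilde\beta-\beta^0)\to_d\mathcal N(0,W^{-1})$.*

**Corollary 4.2** (Stationary designs). *Let (2.1) and Assumption 4.1 hold. Suppose that $(X_{it},\pi_{it}^0)$ is the restriction of a stationary ergodic random field on $\mathbb Z^2$. Then $W_T$ has a nonrandom probability limit $W$. If $W>0$, then $\sqrt{NT}(\widetilde\beta-\beta^0)\to_d\mathcal N(0,W^{-1})$.*

**Remark 2** (Rank condition). Since $\lambda$ may grow arbitrarily slowly, any window length $l=o(T)$ can be accommodated.

In single-index models with bounded regressors, one sufficient condition is that, given $\mathcal F_{t-2}$, the $X_{it}$ are uncorrelated across units and have variance at least $cI$. The cross-sectional variance of $X_{it}-X_{i,t-1}$ then has conditional mean at least $c(1-1/N)I$. The martingale law of large numbers bounds $W_2$ away from zero. A lagged binary outcome has this property.

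### 4.2 Fixed effects estimator under slow mixing

This subsection returns to FW's setting, with nonrandom effects and the unconstrained estimator $\widehat\beta$. Assumption 4.1 is not imposed.

Put $\bar\omega_{it}=E\omega_{it}$. Let $\bar\Xi_{it}$ be the nonrandom additive array that minimizes $\operatorname{avg}EQ_{it}(\bar\Xi_{it})$, and let $\overline W$ be the minimum. Write $\bar\psi_{it}(\theta)=\partial_\beta\ell_{it}(\theta)-\bar\Xi_{it}\partial_\pi\ell_{it}(\theta)$. FW's bias terms, before taking limits, are
$$\overline B=\frac1N\sum_i\frac{\sum_t\sum_{\tau\ge t}E[\partial_\pi\ell_{it}\,\partial_\pi\bar\psi_{i\tau}]+\frac12\sum_tE\,\partial_\pi^2\bar\psi_{it}}{\sum_t\bar\omega_{it}},$$
$$\overline D=\frac1T\sum_t\frac{\sum_iE[\partial_\pi\ell_{it}\,\partial_\pi\bar\psi_{it}+\frac12\partial_\pi^2\bar\psi_{it}]}{\sum_i\bar\omega_{it}}.$$

**Assumption 4.2** (Slowly mixing panels). Let $q\ge8$ and $\mu>q/(2q-6)$.

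1. *Asymptotics:* $N/T\to\kappa^2\in(0,\infty)$.
2. *Sampling:* the paths $(Y_{it},X_{it})_t$ are independent across units, with strong mixing coefficients at most $Cj^{-\mu}$ at lag $j$.
3. *Model:* (2.1) holds, the scores have conditional mean zero, and the information equality holds.
4. *Smoothness and moments:* on a neighborhood of $\theta_{it}^0$ of fixed radius, $\ell_{it}$ has continuous derivatives of orders one to four. They are bounded by a function $M_{it}$ of $(Y_{it},X_{it})$ with $EM_{it}^q\le C$.
5. *Concavity:* the log-likelihood is concave, $\bar\omega_{it}\ge c$, and $\overline W\to\overline W_\infty>0$.
6. *Realized regularity:* the largest row or column average of $M_{it}^2$ is $O_P(1)$. Moreover, wpa1, $\operatorname{avg}y_{it}'(-\partial_{\theta\theta'}\ell_{it})y_{it}\ge c\operatorname{avg}|y_{it}|^2$ for all arrays $y_{it}=(b,a_i+g_t)$.

**Theorem 4.3** (Asymptotic distribution of $\widehat\beta$). *Under Assumption 4.2, $\overline B$ and $\overline D$ are bounded, and*
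$$\sqrt{NT}\Big(\widehat\beta-\beta^0-\overline W^{-1}(\overline B/T+\overline D/N)\Big)\to_d\mathcal N(0,\overline W_\infty^{-1}).$$
*In particular, (1.1) holds if $\overline B$ and $\overline D$ converge.*

**Remark 3** (Assumption 4.2). Part 6 follows from FW's hypotheses, so Theorem 4.3 contains their theorem. It also follows from parts 1–5 in logit, probit and Poisson models with bounded regressors and effects. In those models $q$ is arbitrary, so $\mu>1/2$ suffices. Appendix C.3 proves both claims.

### 4.3 Lower bound

Consider any single-index family $f(y\mid x\beta+\pi)$ with $\mathcal X=\{-1,0,1\}$ that satisfies parts 3 and 4 of Assumption 4.1 with $A=1$ and $\mathcal B=[-1,1]$. Let $\mathcal P_\mu$ be the set of laws satisfying (2.1) with:

- nonrandom effects in $[-1,1]$;
- independent units whose mixing coefficients are at most $j^{-\mu}$;
- $\overline W\ge c_0$, for a sufficiently small constant $c_0>0$.

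**Theorem 4.4** (The exponent $1/2$ is sharp). *Let $N/T\to\kappa^2\in(0,\infty)$ and $\mu\ge0$. There is $c>0$ such that*
$$\liminf\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_\mu}P\big(|\check\beta-\beta^0|\ge cT^{-1/2-\mu}\big)\ge1/4,$$
*where the infimum is over all estimators. For $\mu<1/2$, no estimator is $\sqrt{NT}$-consistent uniformly over $\mathcal P_\mu$.*

In the construction, each regressor changes at most once, halfway through the sample. Thus $\overline W$ is bounded away from zero, while $W_l\to0$ for every $l=o(T)$.

## 5 Concluding remarks

Variation in the regressors over horizons of length $o(T)$ supports $\sqrt{NT}$ inference under any feedback. Variation over horizons comparable to $T$ can be relied on only under further restrictions. With independent units, the critical mixing exponent is $1/2$.

Theorem 4.1 has limitations. It keeps conditional independence of the outcomes within a period. Its likelihood conditions are uniform in $x$, which in the leading examples means bounded regressors. It can lose information relative to FW in nonstationary designs that satisfy their assumptions. The reserved layers are a vanishing share of the data but would be costly in small panels, and I have not studied finite-sample performance.

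# Appendix

## A Notation and Tools

For an array $u$, let $[u]$ be its largest absolute row or column average. Write $M_{it}=M(Y_{it},X_{it})$. Under Assumption 4.1, put
$$\epsilon=\lambda\,\bar n^{1/q}n^{-1/2}.$$
Part 1 of that assumption and $q\ge2s$ give, for every fixed $C$,
$$\lambda^C\epsilon^s=o((NT)^{-1/2}),\qquad \lambda^C\epsilon\to0,\qquad \bar n^{2/q}\le n^{1/2-1/(2s)}.\tag{A.1}$$
Derivatives of $f$ of order $j\le s$ are bounded by $CM^jf$. Hence $h(x,\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $x$.

The proofs use four standard results. For (T1) and (T3), see Hall and Heyde (1980).

- **(T1)** Burkholder–Doob: if $k$ martingale differences have $L^q$ norms at most one, with $q\ge2$, then their largest partial sum has $L^q$ norm at most $C\sqrt k$.
- **(T2)** Davydov: $|\operatorname{Cov}(Z_1,Z_2)|\le8\,\mathsf a^{1-2/q}\|Z_1\|_{L^q}\|Z_2\|_{L^q}$, where $\mathsf a$ is the strong mixing coefficient between $Z_1$ and $Z_2$.
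- **(T3)** A martingale difference array is asymptotically normal if it satisfies Lyapunov's condition and its conditional variance converges in probability to a constant.
- **(T4)** Efron–Stein: a function of $N$ independent arguments has variance $O(1/N)$ if changing any one argument changes it by $O(1/N)$.

## B Asymptotic Expansions

This appendix works under (2.1) and Assumption 4.1. It uses the deterministic Lemma D.1.

**Lemma B.1** (Preliminary estimates).

*(a) Wpa1, $(\widehat\beta-\beta^0)'W_T(\widehat\beta-\beta^0)\le C\log n/n$.*

*(b) If Step 1 is run with a nonrandom $\dot\beta$ such that $|\dot\beta-\beta^0|\le\epsilon$, then $\max_{\mathcal R_K}|\dot\pi_{it}-\pi_{it}^0|\le C\epsilon$ wpa1.*

*Proof.* The first step is the usual square-root likelihood ratio argument; see van de Geer (2000). For $\mathcal F_{t-1}$-measurable $\theta_{it}\in\Theta$, put
$$\Lambda_{it}(\theta_{it})=\ell_{it}(\theta_{it})-\ell_{it}+c(\theta_{it}-\theta^0_{it})'h_{it}(\theta_{it}-\theta^0_{it}).$$
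Part 4 of Assumption 4.1 gives $E[\exp(\Lambda_{it}/2)\mid\mathcal F_{t-1}]\le1$. By conditional independence, the sum over any fixed set of cells satisfies $P(\sum\Lambda_{it}\ge2x)\le e^{-x}$.

We use four kinds of sets: the whole panel, the corner $\mathcal N_*\times\mathcal T_*$, the rows $\{i\}\times\mathcal T_*$, and the columns $\mathcal N_*\times\{t\}$. By (T1) with exponent $q/2$, a union bound and (A.1), the averages of $M_{it}^2$ over all these sets are at most $C$ wpa1. Also, $\Lambda_{it}$ is Lipschitz with constant $CM_{it}$. A union bound over grids of mesh $1/n$ therefore shows that, wpa1, the average of $\Lambda_{it}$ is at most:

1. $C\log n/n$ on the panel, for all $\beta\in\mathcal B$ and all effects in $[-A,A]$;
2. $C\lambda\log n/n\le\epsilon^2$ on the corner, for the same parameters;
3. $C\lambda\log\bar n/n\le\epsilon^2$ on each such row or column, for all $\theta_{it}=(\beta^0,\pi^0_{it}+\Delta)$ with $|\Delta|\le6A$.

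The maximized likelihood is at least the true likelihood. Bound 1 and the definition of $W_T$ therefore give (a).

For (b), Taylor's formula shows that the average log-likelihood ratio on the corner at $(\dot\beta,\pi^0)$ is at least $-C\epsilon^2$ wpa1. Bound 2 and $\omega_{it}\ge c$ then show that $\dot\pi-\pi^0$ has mean square at most $C\epsilon^2$ on the corner. Let $c_*$ be the mean of $\dot\gamma_t-\gamma_t^0$ on $\mathcal T_*$, so that $|c_*|\le2A$. By orthogonality, both $e_t=\dot\gamma_t-\gamma_t^0-c_*$ on $\mathcal T_*$ and $\dot\alpha_i-\alpha_i^0+c_*$ on $\mathcal N_*$ have mean square at most $C\epsilon^2$.

Fix $i\notin\mathcal N_*$ and put $\Delta=\dot\alpha_i-\alpha_i^0+c_*$. The value $\alpha_i^0-c_*$ is feasible. Hence, with averages over $\mathcal T_*$,
$$\begin{aligned}0&\le\operatorname{avg}_t\big[\ell_{it}(\dot\beta,\pi_{it}^0+e_t+\Delta)-\ell_{it}(\dot\beta,\pi_{it}^0+e_t)\big]\\&\le\operatorname{avg}_t\big[\ell_{it}(\beta^0,\pi_{it}^0+\Delta)-\ell_{it}\big]+C|\Delta|\operatorname{avg}_tM_{it}(\epsilon+|e_t|)\\&\le-c\Delta^2+\epsilon^2+C\epsilon|\Delta|.\end{aligned}$$
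The second line uses the bound on second derivatives. The third uses bound 3 and the Cauchy–Schwarz inequality. Thus $|\Delta|\le C\epsilon$ uniformly in $i$.

The same argument gives $|\dot\gamma_t-\gamma_t^0-c_*|\le C\epsilon$ for all $t\notin\mathcal T_*$. Adding the two bounds proves (b). ∎

**Lemma B.2** (Expansion of the corrected score). *Let $\dot\beta$ be nonrandom, with $|\dot\beta-\beta^0|\le\epsilon$.*

*(a) $\sqrt{NT}\,G(\beta^0)=U+o_P(1)$.*

*(b) Wpa1, for all $\beta_1,\beta_2$ within $\epsilon$ of $\beta^0$,*
$$|G(\beta_1)-G(\beta_2)+\dot J(\beta_1-\beta_2)|\le C(\epsilon+1/\lambda)|\beta_1-\beta_2|.$$

*Proof.* It suffices to treat one coordinate of $G$. Order the cells by period and, within a period, by unit. For $p=(i,t)$, let $\mathcal F_p$ be generated by $\mathcal F_{t-1}$ and the outcomes $Y_{jt}$ with $j<i$.

On $\mathcal R_K$, the array $\delta_p=\pi_p^0-\dot\pi_p$ is additive. The quantities $\delta_p$, $u_p(\cdot)$ and $b_{pj}$ are $\mathcal F_p$-measurable, because $\mathcal T_*$ and $\mathcal N_*$ come first.

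*Coefficients.* By Lemma D.1, $|u_p|\le CM$. Since $q\ge s+1$, Taylor's formula for $f$ up to order $s$ can be integrated against $u_p$. In particular, the $b_{pj}$ are bounded and Lipschitz in $\beta$.

At $\beta=\dot\beta$ we have $b_{p0}=0$. Also $b_{p1}=\dot\xi_p$ on $\mathcal L_0$, and $b_{p1}=0$ elsewhere. Hence, for $|\beta-\beta^0|\le\epsilon$,
$$b_{p0}=O(\epsilon),\qquad b_{p1}=\dot\xi_p1\{p\in\mathcal L_0\}+O(\epsilon).\tag{B.1}$$

*A good event.* Let $\varepsilon_p=u_p(Y_p)-E[u_p(Y_p)\mid\mathcal F_p]$. These martingale differences have bounded conditional $q$th moments. Let $\mathcal E$ be the event on which both of the following hold:

- $\max|\delta_p|\le C\epsilon$;
- for each $k\ge1$, every partial sum of $\varepsilon_p$ along a segment $\{i\}\times\mathcal T_k$ or $\mathcal N_k\times\{t\}$ of $\mathcal L_k$ is at most $\epsilon$ times the length of that segment, in absolute value.

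There are $O(\bar n)$ segments, each of length at least $\lfloor n/\lambda\rfloor$. Lemma B.1 and (T1) give $P(\mathcal E)\to1$.

*Martingale representation.* Set $\beta=\beta^0$. Write $e_p=z_p$ on $\mathcal L_0$, and $e_p=z_p-\delta_p$ elsewhere. Since $\mathsf D_k\delta=\delta$, we have $\widehat\delta^{(k)}=\delta+\mathsf D_ke$ for $1\le k\le K$.

Expand $E[u_p(Y_p)\mid\mathcal F_p]$ in $\delta_p$. For a layer $k$ of depth less than $r$, recursion (3.2) becomes
$$e_p=\zeta_p+\sum_{j=1}^rb_{pj}\Big\{\delta_p^j-\prod_{v=1}^j\big(\delta_p+(\mathsf D_{rk+v}e)_p\big)\Big\},\qquad \zeta_p=\varepsilon_p+\rho_p.\tag{B.2}$$
The Taylor remainder $\rho_p$ is $O(\epsilon^s)$ on $\mathcal E$. At depth $r$ we have simply $e_p=\zeta_p=\varepsilon_p+\rho_p$, where $\rho_p=O(\epsilon^2)$ by (B.1).

Regard (B.2) as defining $NT\,G(\beta^0)=\Phi(\zeta)$ as a polynomial in free inputs $\zeta$. Induction from the leaves gives two properties.

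First, $\Phi$ is affine in each $\zeta_p$. The values of $e$ on a layer involve only inputs from its subtree, and the factors of each product come from disjoint subtrees.

Second, $e_p=\zeta_p$ whenever all inputs after $p$ vanish. This holds because $(\mathsf D_{rk+v}e)_p$ involves only cells after $p$.

In particular, $\Phi(0)=0$. Switching on the inputs one at a time, in order, gives the exact identity
$$NT\,G(\beta^0)=\sum_pw_p\zeta_p,\qquad w_p=\frac{\partial\Phi}{\partial\zeta_p}(\zeta^{<p}),\tag{B.3}$$
where $\zeta^{<p}$ keeps the inputs before $p$ and sets the others to zero. By the second property, $w_p$ depends only on $\zeta_{p'}$, $\delta_{p'}$ and $b_{p'j}$ for cells $p'$ before $p$. It is therefore $\mathcal F_p$-measurable. On $\mathcal L_0$, $w_p=1$.

*Size of the weights.* Work on $\mathcal E$, at any truncated input $\zeta^{<p}$. The bounds on partial sums give $\mathsf D_k\zeta^{<p}=O(\epsilon)$. For the corner term of $\mathsf D_k$, this uses that it is an average of row terms. Induction from the leaves in (B.2) then gives $\mathsf D_ke=O(\epsilon)$ for all $k\ge1$.

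By (B.1), the derivative of the right side of (B.2) with respect to $(\mathsf D_{rk+v}e)_p$ is therefore
$$-\dot\xi_p1\{k=0,\ v=1\}+O(\epsilon).$$
By the chain rule, the gradient of $\Phi$ on a child layer $k'$ is obtained by multiplying the gradient on the parent layer by this derivative and then applying the transpose $\mathsf D_{k'}^\top$. This transpose has norm at most $C\lambda^2$ in the maximum norm.

By Lemma D.1, $\dot\xi$ has zero column sums and row sums of order $m$. Thus $\mathsf D_1^\top\dot\xi$ equals $m^{-1}\sum_\tau\dot\xi_{i\tau}=O(1)$ on $\mathcal N_0\times\mathcal T_1$, and vanishes on the rest of $\mathcal L_1$. It follows that
$$|w_p|\le C(\lambda^2\epsilon)^{D-1}\quad\text{on layers of depth }D\ge1.\tag{B.4}$$

*Proof of (a).* By (B.4) and (A.1), on $\mathcal E$,
$$(NT)^{-1}\sum_p|w_p\rho_p|\le C\epsilon^s+C(\lambda^2\epsilon)^{r-1}\epsilon^2=o((NT)^{-1/2}).$$

Now set $w_p$ to zero wherever (B.4) fails. This preserves $\mathcal F_p$-measurability and changes nothing on $\mathcal E$. There are $O(NT/\lambda)$ cells outside $\mathcal L_0$, so the sum of $w_p\varepsilon_p$ over them has variance $O(NT/\lambda)=o(NT)$.

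On $\mathcal L_0$, the martingale differences $\varepsilon_p-\psi_p$ have conditional variance at most $C(\epsilon^2+\delta_p^2+|\dot\Xi_p-\Xi_p|^2)$. By Lemma D.1 this is $O(\epsilon^2)$ on $\mathcal E$. The same predictable truncation shows that their sum is $o_P(\sqrt{NT})$. Substituting these three bounds into (B.3) proves (a).

*Proof of (b).* On $\mathcal E$ we have $\mathsf D_ku=O(\epsilon)$, and $\mathsf D_k$ has maximum norm at most three. Induction in (3.2), using (B.1), shows that each $\widehat\delta^{(k)}(\beta)$ is $O(\epsilon)$ and is Lipschitz in $\beta$ with a bounded constant.

On $\mathcal L_0$, the derivative of $b_{p0}$ is $\dot h^{\beta\beta}_p-\dot\Xi_p\dot h^{\pi\beta}_p+O(\epsilon)$. Hence
$$G(\beta_1)-G(\beta_2)+\dot J(\beta_1-\beta_2)=-\frac1{NT}\sum_{\mathcal L_0}\dot\xi_p\big(\widehat\delta_p^{(1)}(\beta_1)-\widehat\delta_p^{(1)}(\beta_2)\big)+O(\epsilon|\beta_1-\beta_2|).$$
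The array in parentheses is additive and is $O(|\beta_1-\beta_2|)$. The row and column sums of $\dot\xi$ therefore bound the first term by $C(m/T)|\beta_1-\beta_2|$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

*Parts (i) and (ii).* Since $W_T\ge W_l\ge cI$, Lemma B.1(a) shows that, wpa1, $\dot\beta$ is one of at most $3^d$ nonrandom grid points within $\epsilon$ of $\beta^0$. The quantities $U$, $J$ and $V$ do not depend on the grid point. It therefore suffices to prove (i) for each point separately.

Lemmas B.1(b) and D.1 give $\dot J-J=O_P(\epsilon)$ and $\dot V-V=O_P(\epsilon)$. By Lemma D.2(a), $V$ and $J+J'$ are bounded below by a positive multiple of $I$ wpa1. Hence $\dot J^{-1}$ is bounded wpa1.

By Lemma B.2(b), the iteration map has Lipschitz constant $o_P(1)$ on the ball of radius $\epsilon$ around $\beta^0$. By Lemma B.2(a) and $E|U|^2\le C$, it moves $\beta^0$ by $O_P((NT)^{-1/2})=o_P(\epsilon)$. It is thus a contraction of this ball wpa1. Its fixed point satisfies
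$$\widetilde\beta-\beta^0=\dot J^{-1}G(\beta^0)+o_P(|\widetilde\beta-\beta^0|).$$
This proves (i). Part (ii) follows from Lemma D.2(a) and (b).

*Part (iii).* We use the method of mixtures; see de la Peña, Klass and Lai (2004). Set $\psi_{it}$ to zero when its norm exceeds $(NT)^{1/4}$, and recenter. Since $q\ge6$, the resulting normalized sum $U^*$ differs from $U$ by $o_P(1)$. Its increments tend to zero uniformly, and its conditional variance is at most $V$, which is bounded. For each fixed $u\in\mathbb R^d$, therefore,
$$E\exp(u'U^*-u'Vu/2)\le1+o(1).$$

By Fatou's lemma, every subsequential weak limit $(U_\infty,V_\infty)$ of $(U,V)$ satisfies $E\exp(u'U_\infty-u'V_\infty u/2)\le1$. Integrating over $u\sim\mathcal N(0,I/v)$ gives
$$E\Big[\det(I+V_\infty/v)^{-1/2}\exp\big(\tfrac12U_\infty'(V_\infty+vI)^{-1}U_\infty\big)\Big]\le1.$$
Markov's inequality, the portmanteau theorem and (i) now give (iii).

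*Part (iv).* Apply (T3) along subsequences on which the nonrandom sequence converges. For the second claim, Lemma D.1(b) shows that changing one unit's path changes $V$ by $O(1/N)$. With independent units, (T4) gives $V-EV=o_P(1)$.

*Part (v).* Lemma D.2 gives $V\to_PW$, $J'V^{-1}J\to_PW$ and $J+J'\to_P2W$. Hence
$$(J-V)'V^{-1}(J-V)=J'V^{-1}J-J-J'+V\to_P0.$$
Thus $J\to_PW$, and (iv) applies. ∎

### C.2 Proof of Corollary 4.2

In the $L^2$ space of the field, let $\mathcal A$ consist of the variables invariant under the time shift, and let $\mathcal G$ consist of those invariant under the unit shift. By the mean ergodic theorem, the projections onto these spaces are limits of averages of the two shifts. The projections therefore commute, and $\mathcal A+\mathcal G$ is closed.

Project each coordinate of $\chi_{00}$ onto $\mathcal A+\mathcal G$ in the inner product weighted by $\omega_{00}$. Shifting this projection gives a stationary additive array $\Xi^\circ_{it}=a_i+g_t$. The field $\xi^\circ_{it}=\omega_{it}(\chi_{it}-\Xi^\circ_{it})$ is orthogonal to both $\mathcal A$ and $\mathcal G$. Its averages along row or column segments of growing length therefore tend to zero in $L^2$.

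Apply Lemma D.2(c) with $l=\lceil\sqrt T\rceil$ and with $l=T$. In the first case, a final incomplete window contributes $O(l/T)$ in expectation. Both information matrices thus differ from $\operatorname{avg}Q_{it}(\Xi_{it}^\circ)$ by $o_P(1)$. By ergodicity, this average converges to $W=EQ_{00}(\Xi^\circ_{00})$. Theorem 4.1(v) completes the proof. ∎

### C.3 Proofs of Theorem 4.3 and Remark 3

Let $\mathbb V$ be the space of arrays $y_{it}=(b,a_i+g_t)$, with norms $\|y\|^2=\operatorname{avg}|y_{it}|^2$ and $\|y\|_\infty=\max|y_{it}|$. The orthogonal projection onto $\mathbb V$ is
$$(\Pi u)_{it}=(u^\beta_{\cdot\cdot},\ u^\pi_{i\cdot}+u^\pi_{\cdot t}-u^\pi_{\cdot\cdot}).$$
Put $S(y)=\Pi\,\partial_\theta\ell(\theta^0+y)$ and $H_{it}=-\partial_{\theta\theta'}\ell_{it}$. Let $H$ be the operator $y\mapsto\Pi(H_{it}y_{it})$ on $\mathbb V$.

*Localization.* By part 6 of Assumption 4.2, wpa1 we have $\|H^{-1}\|\le C$, and all row and column averages of $H^{\pi\pi}_{it}$ are at least $c$. Suppose that $Hy=w$, and normalize $\sum_tg_t=0$. Averaging the last coordinate over row $i$ gives
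$$H^{\pi\pi}_{i\cdot}a_i+\operatorname{avg}_t\big(H^{\pi\pi}_{it}g_t+H_{it}^{\pi\beta}b\big)=w^\pi_{i\cdot}.$$
Hence $|a_i|\le C(\|w\|_\infty+[M^2]^{1/2}\|y\|)$. The same argument bounds the column averages of $y$. So $H^{-1}$ is also $O_P(1)$ in the maximum norm. Applied to the population normal equations, this argument shows that $\bar\Xi_{it}$ is bounded.

By (T1), $\|S(0)\|=O_P(n^{-1/2})$ and $\|S(0)\|_\infty=O_P(n^{-3/8})$. In both operator norms, the derivative of $-S$ at $y$ differs from $H$ by at most $C[M]\|y\|_\infty$. Thus $y\mapsto y+H^{-1}S(y)$ is wpa1 a contraction of $\{\|y\|_\infty\le n^{-1/4}\}$. By concavity, its fixed point $\widehat y$ is the estimation error of the fixed effects estimator. It satisfies
$$\|\widehat y\|_\infty=O_P(n^{-3/8}),\qquad\|\widehat y\|=O_P(n^{-1/2}),\qquad\|\widehat y-H^{-1}S(0)\|=O_P(n^{-7/8}).\tag{C.1}$$

*Moment bounds.* Write $\sigma_{it}=\partial_\pi\ell_{it}$, $\alpha_i^\dagger=\sigma_{i\cdot}/\bar\omega_{i\cdot}$ and $\gamma_t^\dagger=\sigma_{\cdot t}/\bar\omega_{\cdot t}$. The last two have $L^q$ norm $O(n^{-1/2})$.

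The condition on $\mu$ lets us choose $\rho<1$ with $(q-2)/(2q-6)<\rho\le\mu(1-2/q)$. Put $\rho'=\rho(q-4)/(q-2)$. Then $\rho>1/2$ and $\rho+\rho'>1$.

Let $u_{it}$ be any functions of $(Y_{it},X_{it})$ with bounded $L^q$ norms, and write $\widetilde u=u-Eu$. By (T2), and then by Hölder's inequality with interpolation between $L^2$ and $L^q$,
$$\|\widetilde u_{i\cdot}\|_{L^2}\le Cn^{-\rho/2},\qquad\|\widetilde u_{i\cdot}\alpha_i^\dagger\|_{L^2}\le Cn^{-(1+\rho')/2}.\tag{C.2}$$
By independence, $\|\widetilde u_{\cdot t}\|_{L^4}\le Cn^{-1/2}$.

Next consider $E[u_{it}\sum_\tau\sigma_{i\tau}]$. The terms with $\tau>t$ vanish. The scores with $2^k\le t-\tau<2^{k+1}$ sum to a variable with mean zero and $L^q$ norm at most $C2^{k/2}$. Applying (T2) to each such sum gives
$$\Big|E\Big[u_{it}\sum_\tau\sigma_{i\tau}\Big]\Big|\le C+C\sum_{k\ge0}2^{k(1/2-\rho)}\le C.\tag{C.3}$$
This bounds $\overline B$. The bound on $\overline D$ is immediate. Moreover,
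$$\|\operatorname{avg}_iu_{it}\alpha_i^\dagger\|_{L^2}+\|\operatorname{avg}_tu_{it}\gamma_t^\dagger\|_{L^2}\le C/n.\tag{C.4}$$
The first bound uses (C.3) and independence. For the second, unit $i$'s own contribution to $\gamma_t^\dagger$ gives a term of order $1/N$. The other scores are centered and uncorrelated given row $i$, and give a term of order $(NT)^{-1/2}$.

*Leading term of the estimation error.* Let $y^\dagger_{it}=(0,\alpha_i^\dagger+\gamma_t^\dagger)$, and consider the array $H_{it}y_{it}^\dagger-\partial_\theta\ell_{it}$. By (C.4), the overall average of its $\beta$-part is $O_P(1/n)$. The row averages of its $\pi$-part are
$$\widetilde H^{\pi\pi}_{i\cdot}\alpha_i^\dagger+\operatorname{avg}_tH^{\pi\pi}_{it}\gamma_t^\dagger,$$
and the column averages have the symmetric form. By (C.1), (C.2) and (C.4),
$$\|\widehat y-y^\dagger\|=O_P(n^{-(1+\rho')/2}+n^{-7/8}).\tag{C.5}$$

*Expansion.* The first-order conditions imply $\operatorname{avg}\bar\psi_{it}(\theta_{it}^0+\widehat y_{it})=0$. By the definition of $\bar\Xi$, we have $\operatorname{avg}E[\partial_{\theta'}\bar\psi_{it}]y_{it}=-\overline Wb$ for every $y\in\mathbb V$. Taylor's formula gives, coordinate by coordinate,
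$$\overline W(\widehat\beta-\beta^0)=\operatorname{avg}\bar\psi_{it}+\operatorname{avg}\widetilde{\partial_{\theta'}\bar\psi_{it}}\,\widehat y_{it}+\tfrac12\operatorname{avg}\widehat y_{it}'\,\partial_{\theta\theta'}\bar\psi_{it}\,\widehat y_{it}+O_P(\|\widehat y\|_\infty\|\widehat y\|^2).$$

The projection onto $\mathbb V$ of the centered gradient has norm $O_P(n^{-\rho/2})$. By (C.5), $\rho+\rho'>1$ and $\rho>1/2$, replacing $\widehat y$ by $y^\dagger$ costs $o_P(1/n)$. In the quadratic term, the part containing $\alpha_i^\dagger\gamma_t^\dagger$ is $O_P(n^{-3/2})$ by (C.4). The row and column averages that multiply the squares can be replaced by their means, again at cost $o_P(1/n)$.

With $u=\partial_\pi\bar\psi$ and $v=E\,\partial_\pi^2\bar\psi$, we obtain
$$\begin{aligned}\overline W(\widehat\beta-\beta^0)=\operatorname{avg}\bar\psi_{it}&+\operatorname{avg}_i\big(\widetilde u_{i\cdot}\alpha_i^\dagger+\tfrac12v_{i\cdot}\alpha_i^{\dagger2}\big)\\&+\operatorname{avg}_t\big(\widetilde u_{\cdot t}\gamma_t^\dagger+\tfrac12v_{\cdot t}\gamma_t^{\dagger2}\big)+o_P(1/n).\end{aligned}$$

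The second term has mean $\overline B/T$. By independence and (C.2), its variance is $o(n^{-2})$.

The third term has mean $\overline D/N$. It has the form $(TN^2)^{-1}\sum_t\sum_{i,j}\sigma_{it}\varphi_{jt}$, where each $\varphi_{jt}$ is a centered function of $(Y_{jt},X_{jt})$ with bounded $L^q$ norm. The part with $i=j$ has variance $O(n^{-3})$ by independence. The part with $i\ne j$ involves martingale differences in $t$ with variance $O(N^2)$ each, so it also has variance $O(n^{-3})$.

Finally, Lyapunov's theorem across units gives $\sqrt{NT}\operatorname{avg}\bar\psi_{it}\to_d\mathcal N(0,\overline W_\infty)$. This proves Theorem 4.3. ∎

*Proof of Remark 3.* The expected Hessian form equals
$$b'\overline Wb+\operatorname{avg}\bar\omega_{it}(a_i+g_t+\bar\Xi_{it}'b)^2,$$
which is at least $c\|y\|^2$. Under FW's hypotheses, their Theorem C.1(i) verifies their Assumption B.1(vi). Its spectral norm bounds imply that the observed and expected Hessian forms differ by $o_P(1)\|y\|^2$, uniformly on $\mathbb V$. Under the same hypotheses, (T2) shows that each row and column average of $M_{it}^2$ has variance $O(1/n)$. A union bound gives $[M^2]=O_P(1)$.

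Now take a logit, probit or Poisson model with bounded regressors and effects. The conditional moments of $M_{it}$ are bounded, so (T1) gives $[M^2]=O_P(1)$. The row and column averages of $\omega_{it}(\chi_{it}-\bar\Xi_{it})$ have mean zero and vanishing variance. By Lemma D.2(c), $W_T\to_P\overline W_\infty$. The displayed decomposition, applied to $h_{it}$ and $W_T$, then gives $\operatorname{avg}y_{it}'h_{it}y_{it}\ge c\|y\|^2$ wpa1. In these models $H_{it}\ge ch_{it}$ pointwise, which proves part 6. ∎

### C.4 Proof of Theorem 4.4

Let $b=c_1T^{-1/2-\mu}$, with $c_1$ small. Set $\gamma_t^0=0$. Give each unit an effect $\alpha_i\in[-1,1]$ and a planned regressor value $S_i\in\{-1,1\}$. Let $X_{it}=0$ for $t\le T/2$, and $X_{it}=Z_i$ afterwards.

Write $L(\alpha)$ for the likelihood of the unit's first-half outcomes at index $\alpha$. Under hypothesis $j\in\{0,1\}$, set $\beta^0=jb$ and
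$$Z_i=S_i\quad\text{with probability}\quad\min\Big\{1,\frac{L(\alpha_i+(2j-1)bS_i)}{L(\alpha_i)}\Big\},\qquad Z_i=0\ \text{otherwise}.$$
This feedback rule is the Metropolis acceptance rule.

*The laws belong to $\mathcal P_\mu$.* For fixed $(\alpha_i,S_i)$, the probability of $Z_i=0$ equals the total variation distance between two first-half laws whose indices differ by $b$. The Fisher information is bounded, so this probability is at most $C\sqrt T\,b=Cc_1T^{-\mu}$.

The unit's path is within this total variation distance of a sequence that is independent over time. Its mixing coefficient at any lag $k<T$ is therefore at most $3Cc_1T^{-\mu}\le k^{-\mu}$.

Also $P(Z_i=S_i)\ge1/2$. Whenever $|N^{-1}\sum_iS_i|\le1/2$, it follows that
$$\overline W\ge c\min_{a,g}\operatorname{avg}\big(S_i1\{t>T/2\}-a_i-g_t\big)^2\ge c_0.$$

*The two hypotheses are hard to distinguish.* Place independent priors on the units, with $S_i$ uniform and $\alpha_i$ drawn from a density $\varpi$. Take $\varpi$ supported on $[-1,1]$ with $\sqrt\varpi$ Lipschitz on $\mathbb R$. The condition on $\sum_iS_i$ has prior probability tending to one.

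For one unit, let $z=\alpha_i+jbZ_i$ be its second-half index, and let $L^+(z)$ be its second-half likelihood. Under hypothesis $j$, the joint density of $z$, the outcomes and $Z_i=\pm1$ is
$$\tfrac12\min\{L(z),L(z-bZ_i)\}\,L^+(z)\,\varpi(z-jbZ_i).$$
For $Z_i=0$, the joint density under both hypotheses is
$$\Big[L(z)-\tfrac12\sum_{S=\pm1}\min\{L(z),L(z+bS)\}\Big]L^+(z)\,\varpi(z).$$

The two laws thus differ only through a shift of $\varpi$ by $b$. Their squared Hellinger distance is at most $Cb^2$. The two mixture laws of the observed panel are therefore within total variation distance $C\sqrt N\,b\le Cc_1$, which is below $1/4$ for small $c_1$.

For any estimator, the two mixture probabilities of an error of at least $b/2$ must then sum to at least $3/4$. The supremum over $\mathcal P_\mu$ is at least $3/8-o(1)$. ∎

## D Properties of the Recursion and the Information Matrices

The results in this appendix are deterministic. They hold for all large $n$ under parts 3 and 4 of Assumption 4.1.

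**Lemma D.1** (Stability of the recursion).

*(a) In (3.1), at either the true or the preliminary values,*
$$|a_{it}|+|g_t|+|\xi_{it}|\le C,\qquad\sum_{i\in\mathcal N_0}\xi_{it}=0,\qquad\Big|\sum_{t\in\mathcal T_0}\xi_{it}\Big|\le Cm.$$

*(b) On $\mathcal L_0$, $\max|\dot\Xi_{it}-\Xi_{it}|\le C\max|\dot\theta_{it}-\theta_{it}^0|$. Deleting one unit changes the remaining $\Xi_{it}$ by at most $C/N$.*

*Proof.* Consider one coordinate, and stack the units into vectors. The recursion reads
$$a_{t+1}=P_ta_t+m^{-1}L_t\chi_t,\qquad L_t=\operatorname{diag}(\omega_t)-\frac{\omega_t\omega_t'}{\sum_i\omega_{it}},\qquad P_t=I-L_t/m.$$
The rows of $P_t$ sum to one, and all its entries are at least $c/(m|\mathcal N_0|)$. Writing $\operatorname{osc}v=\max_iv_i-\min_iv_i$, we get
$$\operatorname{osc}(P_tv)\le(1-c/m)\operatorname{osc}v.$$
The entries of $L_t\chi_t$ are bounded, so $\operatorname{osc}a_t\le C$.

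The definition of $g_t$ gives $\sum_i\xi_{it}=0$, and hence $\sum_ia_{it}=0$. Thus $a_{it}$ is bounded, and so are $g_t$ and $\xi_{it}$. The sum $\sum_t\xi_{it}$ equals $m$ times the terminal value of $a_{it}$. This proves (a).

For (b), suppose that each step of the recursion is perturbed by at most $\Delta/m$ in every coordinate. The same contraction bounds the oscillation of the resulting change in $a_t$ by $C\Delta$. Adding a constant to $a_t$ leaves $\Xi_t$ unchanged, so the effect on $\Xi_{it}$ is at most $C\Delta$.

Replacing $\theta^0$ by $\dot\theta$ is such a perturbation, with $\Delta=C\max|\dot\theta-\theta^0|$, because $h$ is Lipschitz. For the remaining units, deleting one unit is such a perturbation with $\Delta=C/N$. In both cases the direct change in $g_t$ is also at most $C\Delta$. ∎

**Lemma D.2** (Comparison of information matrices).

*(a) $V\ge W_l-C(l/m+1/\lambda)I$, and $J+J'=2V+O(1/\lambda+1/m)$.*

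*(b) If $V\ge cI$, then $V-o(1)I\le J'V^{-1}J\le W_T+o(1)I$.*

*(c) Let $\Xi^\circ_{it}=a_i+g_t$ and $\xi^\circ_{it}=\omega_{it}(\chi_{it}-\Xi^\circ_{it})$. Let $\xi^{\circ,l}_{it}$ be the average of row $i$ of $\xi^\circ$ over the window containing $t$. Then*
$$0\le\operatorname{avg}Q_{it}(\Xi^\circ_{it})-W_l\le C\operatorname{avg}\big(|\xi^{\circ,l}_{it}|^2+|\xi^\circ_{\cdot t}|^2\big)I.$$

*Proof.* (a) In each window, freeze $a_{it}$ at its first available value. This changes it by at most $Cl/m$. Use zero for all effects that remain undefined. The resulting array is feasible in (2.2), and the cells outside $\mathcal L_0$ contribute $O(1/\lambda)$. This proves the first claim.

For the second, direct calculation and the zero column sums of $\xi$ give $J-V=(NT)^{-1}\sum_{\mathcal L_0}\xi_{it}a_{it}'$. Now sum the identity
$$\xi_{it}a_{it}'+a_{it}\xi_{it}'=m\big(a_{i,t+1}a_{i,t+1}'-a_{it}a_{it}'\big)-\xi_{it}\xi_{it}'/m$$
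over $\mathcal L_0$, and apply Lemma D.1(a).

(b) The lower bound follows from (a) and the inequality $J'V^{-1}J\ge J+J'-V$.

For the upper bound, let the additive array $\Xi^*$ attain $W_T$. Its mean square is bounded. Put
$$J^*=(NT)^{-1}\sum_{\mathcal L_0}(I,-\Xi_{it})h_{it}(I,-\Xi^*_{it})'.$$
The matrix Cauchy–Schwarz inequality gives $J^{*\prime}V^{-1}J^*\le W_T$. By the row and column sums in Lemma D.1(a),
$$J-J^*=(NT)^{-1}\sum_{\mathcal L_0}\xi_{it}\Xi_{it}^{*\prime}=O(1/\lambda).$$

(c) Fix a unit vector $e$. The gain in direction $e$ from reoptimizing is
$$\max_v\ \operatorname{avg}\big(2e'\xi^\circ_{it}v_{it}-\omega_{it}v_{it}^2\big),$$
where $v$ ranges over scalar arrays of the form allowed in (2.2). Since $\omega_{it}\ge c$, this is at most $1/c$ times the mean square of the unweighted projection of $e'\xi^\circ$ onto that space.

The projection is $\Pi_1+\Pi_2-\Pi_1\Pi_2$, where $\Pi_1$ takes window averages within rows and $\Pi_2$ takes column averages. These two orthogonal projections commute, which gives the bound. ∎

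## References

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68.

Bonhomme, S., K. Dano and B. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

Bonhomme, S., K. Dano and B. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., K. Jochmans and M. Weidner (2024, revised 2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

Chen, M., I. Fernández-Val and M. Weidner (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220.

Chiang, H., A. Galvao, C.-M. Wei and W. B. Wu (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

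Czarnowske, D. and A. Stammann (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.

de la Peña, V., M. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *Proceedings of ICML*.

Fernández-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics* 192. arXiv:1311.7065.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.

Kuersteiner, G. and I. Prucha (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica* 88.

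Leng, X., J. Mao and Y. Sun (2023). Debiased inference for dynamic nonlinear panels with multi-dimensional heterogeneities. arXiv:2305.03134.

Mikusheva, A. and M. Sølvsten (2025). Linear regression with weak exogeneity. *Quantitative Economics* 16.

Pakel, C. (2019). Bias reduction in nonlinear and dynamic panels in the presence of cross-section dependence. *Journal of Econometrics* 213.

Phillips, P. C. B. and T. Magdalinos (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
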